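# On the convergence of the Landweber–Kaczmarz method in uniformly convex Banach spaces: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorems stated by Leitão and Marques Alves for their Landweber–Kaczmarz iteration. The algorithm and the hypotheses are unchanged: the parameter space is uniformly convex and smooth, the operators are of class $C^1$, suitably scaled and satisfy the tangential cone condition, and the initial guess is close to a solution. We obtain strong convergence for exact data in any Banach space, and semi-convergence for noisy data in a uniformly smooth one. Under additional null-space and interiority conditions, the limit is the minimum-norm solution. The main step is one telescoping sum of Bregman distances measured from an iterate. It also closes a gap in the original proof.

## 1. Introduction

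### 1.1. Ill-posed systems in Banach spaces

This paper concerns the *inverse problem* of recovering $x\in X$ from the equations

$$F_i(x)=y_i,\qquad i=1,\dots,m. \tag{1}$$

Here $X$ and $Y$ are real Banach spaces, $X$ is uniformly convex and smooth, and the operators $F_i$ map a common domain $\mathcal D\subset X$ into $Y$. The right-hand sides are known through measurements $y_i^\delta$ with

$$\|y_i^\delta-y_i\|\le\delta_i,\qquad i=1,\dots,m. \tag{2}$$

The Landweber–Kaczmarz (LK) method of Leitão and Marques Alves [8] visits the equations cyclically. At each visit it takes a gradient step in $X^*$, unless the residual is already at the noise level. Our aim is to prove the main results on this method, theorems 4.2 and 4.3 of [8], in full generality.

### 1.2. Earlier convergence proofs

The following contributions are the closest to ours.

- Hanke, Neubauer and Scherzer [3] treat the nonlinear Landweber iteration in Hilbert spaces. They compare two iterates through an intermediate one with minimal residual, and they deduce semi-convergence from stability and monotonicity. We use both ideas. A Kaczmarz version is analyzed in [2].
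- Schöpfer, Louis and Schuster [10] treat one linear equation in a uniformly convex and smooth space. The step size rule and the descent estimate used in [8], and again here, originate in their work. One nonlinear equation is treated in [7] under convexity of power type.
- The proof of [8, theorem 4.2] has a gap. When $\langle J_p(x_n)-J_p(x_m),x_n-\bar x\rangle$ is expanded as a sum over the steps $k$, the fixed vector $x_n-\bar x$ is replaced by $x_k-\bar x$. An error in this analysis was already reported by Jin and Wang [6, section 1].
- Jin and Wang [6] prove convergence of a related LK method; see also [5]. They allow non-smooth penalties, but require convexity of power type and use step sizes given by a power of the residual. Their theorem therefore does not contain that of [8]. They bound all residuals by those computed during one cycle, an idea we also use. They then select a subsequence of cycles, estimate mixed duality products along it by Hölder's inequality, and apply a separate convergence criterion [6, proposition 3.6], whose proof takes a section of its own.

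We are not aware of an earlier complete proof under the hypotheses of [8].

### 1.3. The idea of the proof

The usual descent calculation estimates how one step changes the Bregman distance $D_p(v,x_j)$ when $v$ is a solution. The same calculation bounds the absolute value of this change when $v$ is *not* a solution, in terms of the residual of $v$.

Given $k\le l$, we take for $v$ an iterate $x_n$, $k\le n\le l$, at which the next $m$ step sizes have the smallest maximum. The function $j\mapsto D_p(x_n,x_j)$ vanishes at $j=n$, and its total variation on $\{k,\dots,l\}$ is bounded by the tail of a convergent series. Hence $x_k$ and $x_l$ are both close to $x_n$.

This shows at once that the whole sequence is Cauchy. The subsequence, the Hölder estimates and the convergence criterion of [6] are replaced by the single estimate (16) below. No power-type bound is needed, because step sizes are compared only through the monotonicity of $\rho(s)/s$, where $\rho$ is the modulus of smoothness of $X^*$. Apart from textbook facts, the only result we quote is the Xu–Roach inequality, whose constant enters the definition of the algorithm.

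### Outline of the paper

Section 2 collects the geometric tools. Section 3 states the assumptions and the algorithm, and estimates a single step. The convergence theorems are proved in section 4, and section 5 contains closing remarks.

## 2. Overview of duality mappings and Bregman distances

### 2.1. Duality mappings and smoothness

Fix $p,q,r\in(1,\infty)$ with $p^{-1}+q^{-1}=1$. The standard facts in this subsection can be found in [1] and [9, section 1.e].

The duality mapping $J_p:X\to X^*$ is determined by

$$\|J_p(x)\|=\|x\|^{p-1},\qquad \langle J_p(x),x\rangle=\|x\|^p .$$

It is single-valued, bijective and norm-to-weak\* continuous. The space $X^*$ is uniformly smooth, and its duality mapping $J_q=J_p^{-1}$ is norm continuous. We write $J_r$ for any selection of the duality mapping of $Y$ with exponent $r$. If $Y$ is uniformly smooth, this selection is unique and norm continuous.

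The modulus of smoothness of $X^*$ is

$$\rho(s):=\sup\left\{\tfrac12\big(\|\xi+sg\|+\|\xi-sg\|\big)-1:\ \xi,g\in X^*,\ \|\xi\|=\|g\|=1\right\}.$$

We assume $\dim X\ge2$. This is implicit in [8], since in dimension one $\rho$ vanishes on $[0,1]$ and the constant $G_q$ below does not exist. The function $\rho$ is then continuous, convex and positive for $s>0$, with $\rho(s)=o(s)$ as $s\to0$. Put

$$\omega(s):=\rho(s)/s,\qquad \omega(0):=0 .$$

By convexity, $\omega$ is nondecreasing. If $\omega(s)=\omega(s')$ with $0<s<s'$, then $\rho$ would be linear on $[0,s']$, which the properties above exclude. Thus $\omega$ is an increasing homeomorphism of $[0,1]$ onto $[0,\rho(1)]$.

**Theorem 2.1** (Xu and Roach [12, theorem 2 and remark 4]; see also [4, theorem 1]). *There is a constant $G_q>0$ such that, for all $\xi,g\in X^*$ with $\xi\neq0$,*

$$\|\xi+g\|^q\le\|\xi\|^q+q\langle g,J_q(\xi)\rangle+qG_q\int_0^1\frac{M_t^q}{t}\,\rho\Big(\frac{t\|g\|}{M_t}\Big)\,dt,$$

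*where $M_t:=\max\{\|\xi+tg\|,\|\xi\|\}$.*

We fix any such constant and set $K:=2^qG_q$. The version printed in [8] has an additional factor $1/2$ inside $\rho$, so a constant admissible there is admissible here.

### 2.2. Bregman distances

The Bregman distance associated with $p^{-1}\|\cdot\|^p$ is

$$D_p(v,x):=p^{-1}\|v\|^p+q^{-1}\|x\|^p-\langle J_p(x),v\rangle. \tag{3}$$

It is nonnegative, vanishes for $v=x$, and is continuous in each argument.

The next lemma is essentially known. For (a) and (c), compare [10]. Part (b) expresses the conjugacy between smoothness and convexity; see [13] and [11, proposition 3.9].

**Lemma 2.2.** *Let $v,x\in X$, $x\ne0$ and $s\in[0,1]$.*

*(a) If $\|J_p(v)-J_p(x)\|\le s\|x\|^{p-1}$, then $D_p(x,v)\le K\|x\|^p\rho(s)$.*

*(b) $s\|x\|^{p-1}\|v-x\|\le D_p(v,x)+K\|x\|^p\rho(s)$.*

*(c) If $(v_k)$ and $(w_k)$ are bounded sequences in $X$ with $D_p(v_k,w_k)\to0$, then $\|v_k-w_k\|\to0$.*

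**Proof.** Apply theorem 2.1 with $\xi=J_p(x)$ and $\|g\|\le s\|\xi\|$. Since $\|\xi\|\le M_t\le2\|\xi\|$ and $\rho(ts)\le t\rho(s)$, we get

$$q^{-1}\|J_p(x)+g\|^q-q^{-1}\|x\|^p-\langle g,x\rangle\le K\|x\|^p\rho(s). \tag{4}$$

For $g=J_p(v)-J_p(x)$, the left-hand side equals $D_p(x,v)$. This proves (a).

Young's inequality gives $q^{-1}\|J_p(x)+g\|^q\ge\langle J_p(x)+g,v\rangle-p^{-1}\|v\|^p$. So the left-hand side of (4) is at least $\langle g,v-x\rangle-D_p(v,x)$. Taking the supremum over $g$ proves (b).

In (c), by passing to subsequences, we may assume that $\|w_k\|\to a$. If $a=0$, then (3) shows that $v_k\to0$ as well. If $a>0$, then (b) gives $\limsup_k\|v_k-w_k\|\le Ka\,\omega(s)$ for every $s\in(0,1]$, and we let $s\to0$. □

## 3. The LK algorithm and its basic estimates

We use the hypotheses of theorems 4.2 and 4.3 of [8], with the same labels. The *tangential cone condition* is said to hold on a set $S\subset\mathcal D$ if, for some $\eta\in(0,1)$,

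$$\|F_i(v)-F_i(x)-F_i'(x)(v-x)\|\le\eta\|F_i(v)-F_i(x)\|\qquad(x,v\in S,\ 1\le i\le m). \tag{5}$$

**Assumption 3.1.** Let $\bar x$ be a solution of (1), let $x_0\ne0$ be the initial guess, and let $b>0$. Define

$$B:=\{x:D_p(\bar x,x)\le b\},\qquad B_0:=\{x:D_p(x,x_0)\le b\}.$$

- **(A0)** The operators $F_i$ are of class $C^1$ in $\mathcal D$, $x_0\in B\subset\mathcal D$, and $D_p(\bar x,x_0)\le p^{-1}\|\bar x\|^p$.
- **(A1)** The tangential cone condition holds on $B$, with constant $\eta$.
- **(A2)** $B_0\subset\mathcal D$, and the tangential cone condition holds on $B_0$.
- **(A3)** $\|F_i'(x)\|\le1$ for all $x\in B$ and all $i$.

Both sets are closed, and $B_0$ is convex. Condition (A2) is needed only for the statements about minimum-norm solutions.

**Algorithm 3.1** ([8]). Fix $c\in(0,1)$ and $\tau>0$ with $\beta:=\eta+(1+\eta)/\tau<1$. For $n=0,1,\dots$ proceed as follows.

- *Step 1.* Put $i_n:=(n\bmod m)+1$, $R_n:=F_{i_n}(x_n)-y_{i_n}^\delta$ and $L_n:=\max\{1,\|F_{i_n}'(x_n)\|\}$.
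- *Step 2.* If $\|R_n\|\le\tau\delta_{i_n}$, put $\tau_n:=\mu_n:=0$. Otherwise call the index $n$ *active*, and define $\tau_n\in(0,1]$ and $\mu_n$ by

$$\omega(\tau_n)=\min\Big\{\frac{c(1-\beta)\|R_n\|}{KL_n\|x_n\|},\ \rho(1)\Big\},\qquad \mu_n:=\frac{\tau_n\|x_n\|^{p-1}}{L_n\|R_n\|^{r-1}}. \tag{6}$$

- *Step 3.* Put $h_n:=\mu_nF_{i_n}'(x_n)^*J_r(R_n)$ and $x_{n+1}:=J_q(J_p(x_n)-h_n)$.

The stopping index $\hat n$ is the last index of the first cycle $\{\ell m,\dots,\ell m+m-1\}$ that contains no active index.

During such a cycle the iterate does not move, and it passes all $m$ residual tests. We may therefore let the recursion run forever, with

$$x_n=x_{\hat n}\qquad\text{for all }n\ge\hat n. \tag{7}$$

Note also that $L_n=1$ whenever $x_n\in B$, by (A3). We abbreviate

$$t_n:=\tau_n\|x_n\|^{p-1},\qquad \Delta_n(v):=D_p(v,x_n)-D_p(v,x_{n+1}).$$

**Lemma 3.2 (One step).** *Assume (A0), (A1) and (A3), and let $x_n\in B\setminus\{0\}$. Then, for every $v\in B$ and every solution $z\in B$ of (1),*

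$$D_p(x_n,x_{n+1})\le K\|x_n\|^p\rho(\tau_n)\le c(1-\beta)t_n\|R_n\|, \tag{8}$$

$$|\Delta_n(v)|\le3t_n\big(\|R_n\|+\|F_{i_n}(v)-y_{i_n}^\delta\|\big), \tag{9}$$

$$\Delta_n(z)\ge(c^{-1}-1)K\|x_n\|^p\rho(\tau_n). \tag{10}$$

**Proof.** If $n$ is not active, all sides vanish. Otherwise $h_n=t_nF_{i_n}'(x_n)^*u$, where $\|u\|=1$ and $\langle u,R_n\rangle=\|R_n\|$. In particular $\|h_n\|\le t_n$, so (8) follows from lemma 2.2(a) and (6).

By (3),

$$\Delta_n(v)=\langle h_n,x_n-v\rangle-D_p(x_n,x_{n+1}). \tag{11}$$

Write $d:=F_{i_n}(v)-y_{i_n}^\delta$. Condition (5) reads $\|F_{i_n}'(x_n)(x_n-v)-(R_n-d)\|\le\eta\|R_n-d\|$. Pairing with $t_nu$ gives

$$\big|\langle h_n,x_n-v\rangle-t_n\|R_n\|\big|\le t_n\big(\eta\|R_n\|+(1+\eta)\|d\|\big). \tag{12}$$

Now (9) follows from (8), (11) and (12).

For $v=z$ we have $\|d\|\le\delta_{i_n}<\|R_n\|/\tau$. Then (12) yields $\langle h_n,x_n-z\rangle\ge(1-\beta)t_n\|R_n\|$, and (10) follows from (8) and (11). □

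**Lemma 3.3 (Monotonicity and summability).** *Assume (A0), (A1) and (A3). Then the iterates are well defined, lie in $B$, are bounded away from zero, and satisfy $\|x_n\|\le q\|\bar x\|$. For each solution $z\in B$, the sequence $D_p(z,x_n)$ is nonincreasing. Moreover, with a constant $C$ independent of $n$,*

$$\sum_{n=0}^\infty\rho(\tau_n)<\infty,\qquad \|R_n\|+\|x_{n+1}-x_n\|\le C\omega(\tau_n)\quad\text{for all active }n. \tag{13}$$

*If all $\delta_i$ are positive, then $\hat n<\infty$.*

**Proof.** As in [8], we start from $D_p(\bar x,x_0)\le p^{-1}\|\bar x\|^p=D_p(\bar x,0)$. By (10), a step from a point of $B\setminus\{0\}$ either leaves it unchanged or strictly decreases $D_p(\bar x,\cdot)$. By induction, all iterates lie in $B\setminus\{0\}$, and (10) gives the asserted monotonicity.

The inequality $D_p(\bar x,x_n)\le D_p(\bar x,0)$ means that $q^{-1}\|x_n\|^p\le\langle J_p(x_n),\bar x\rangle$. Hence $\|x_n\|\le q\|\bar x\|$. Up to the first active index we have $x_n=x_0$, and after it $D_p(\bar x,x_n)$ stays below a constant smaller than $D_p(\bar x,0)$. By continuity of $D_p(\bar x,\cdot)$, the iterates avoid a neighborhood of zero.

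Summing (10) now gives $\sum\rho(\tau_n)<\infty$, so $\tau_n\to0$. If $0<\tau_n<1$, then (6) says that

$$c(1-\beta)\|R_n\|=K\|x_n\|\,\omega(\tau_n).$$

This bounds $\|R_n\|$ as claimed, since the finitely many indices with $\tau_n=1$ only affect $C$. Next, lemma 2.2(b) with $x=x_{n+1}$, $v=x_n$ and $s=\tau_n$, together with (8), gives

$$\tau_n\|x_{n+1}\|^{p-1}\|x_{n+1}-x_n\|\le K\big(\|x_n\|^p+\|x_{n+1}\|^p\big)\rho(\tau_n).$$

Dividing by $\tau_n\|x_{n+1}\|^{p-1}$ completes the proof of (13).

Finally, every active index satisfies $\tau\min_i\delta_i<C\omega(\tau_n)$. If $\min_i\delta_i>0$, there are only finitely many such indices, because $\omega(\tau_n)\to0$. □

## 4. Convergence analysis

We first describe the solutions near $\bar x$, and then treat exact and noisy data in turn. The null space of a linear operator $A$ is denoted by $\mathcal N(A)$, and its annihilator by $\mathcal N(A)^\perp$.

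**Lemma 4.1.** *Assume (A0), (A1) and (A2), and put $N:=\bigcap_i\mathcal N(F_i'(\bar x))$. A point $v\in B\cup B_0$ solves (1) if and only if $v-\bar x\in N$. Among the solutions in $B_0$ there is exactly one of minimal norm, denoted by $x^\dagger$.*

**Proof.** The point $\bar x$ lies in both $B$ and $B_0$. So (5) applies with $x=\bar x$, and shows that $F_i(v)=y_i$ if and only if $F_i'(\bar x)(v-\bar x)=0$. The solutions in $B_0$ thus form the nonempty closed convex set $(\bar x+N)\cap B_0$. In a uniformly convex Banach space, such a set has a unique element of minimal norm. □

**Theorem 4.2 (Convergence for exact data).** *Assume (A0), (A1) and (A3), and let $\delta_1=\dots=\delta_m=0$. Then the iterates of algorithm 3.1 converge in norm to a solution $\tilde x\in B$ of (1).*

*If (A2) also holds and, for all $i$ and all $x\in B$,*

$$x^\dagger\in\operatorname{int}B_0,\qquad J_p(x_0)\in\mathcal N(F_i'(x^\dagger))^\perp,\qquad \mathcal N(F_i'(x^\dagger))\subset\mathcal N(F_i'(x)), \tag{14}$$

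*then $\tilde x=x^\dagger$.*

**Proof.** For exact data, an inactive index has $R_n=0$ and $x_{n+1}=x_n$. Hence the bound in (13) holds for every $n$. Put

$$\theta_n:=\max\{\tau_n,\dots,\tau_{n+m-1}\}.$$

Then $\theta_n\to0$ and $\sum\rho(\theta_n)\le m\sum\rho(\tau_n)<\infty$.

By (A1) and (A3), each $F_i$ is Lipschitz on $B$ with constant $(1-\eta)^{-1}$. Given $i$ and $n$, choose $j\in\{n,\dots,n+m-1\}$ with $i_j=i$. From (13) we get

$$\|F_i(x_n)-y_i\|\le\|R_j\|+(1-\eta)^{-1}\|x_j-x_n\|\le C_1\omega(\theta_n), \tag{15}$$

where $C_1:=mC/(1-\eta)$.

Now let $k\le l$, and choose $n\in\{k,\dots,l\}$ for which $\theta_n$ is smallest. For $k\le j\le l$, (15) bounds both $\|R_j\|$ and $\|F_{i_j}(x_n)-y_{i_j}\|$ by $C_1\omega(\theta_j)$. Also $t_j\le(q\|\bar x\|)^{p-1}\theta_j$. Thus (9) gives $|\Delta_j(x_n)|\le C_2\rho(\theta_j)$, with $C_2:=6C_1(q\|\bar x\|)^{p-1}$. Since $D_p(x_n,x_n)=0$, telescoping from $n$ in both directions yields

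$$D_p(x_n,x_k)+D_p(x_n,x_l)\le\sum_{j=k}^{l-1}|\Delta_j(x_n)|\le C_2\sum_{j=k}^\infty\rho(\theta_j). \tag{16}$$

The right-hand side tends to zero as $k\to\infty$. By lemma 2.2(c), so do $\|x_n-x_k\|$ and $\|x_n-x_l\|$, however $l=l(k)\ge k$ is chosen. The iterates therefore form a Cauchy sequence. Its limit $\tilde x$ lies in the closed set $B$, and solves (1) by (15).

For the second assertion, put $w:=\tilde x-x^\dagger$. By lemma 4.1, $w\in N$. As $x^\dagger$ is an interior point of $B_0$, the same lemma shows that $x^\dagger+sw$ is a solution in $B_0$ for all small $|s|$. Differentiating at $s=0$ gives $F_i'(x^\dagger)w=0$ for all $i$. Moreover, the convex function $s\mapsto\|x^\dagger+sw\|$ has a local, hence global, minimum at $0$. So $\|x^\dagger\|\le\|\tilde x\|$.

By (14), $J_p(x_0)$ and all the $h_n$ annihilate $w$. Hence $\langle J_p(x_n),w\rangle=0$ for every $n$, and (3) gives

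$$D_p(x^\dagger,x_n)=D_p(\tilde x,x_n)+p^{-1}\big(\|x^\dagger\|^p-\|\tilde x\|^p\big)\le D_p(\tilde x,x_n)\to0 .$$

By lemma 2.2(c), $x_n\to x^\dagger$. □

In the next theorem, a superscript $k$ marks the quantities produced from the $k$th set of noisy data. Quantities without a superscript refer to exact data.

**Theorem 4.3 (Semi-convergence).** *Assume (A0), (A1) and (A3), and let $Y$ be uniformly smooth. Let $\|y_i^k-y_i\|\le\delta_i^k$, where $\delta_i^k>0$ and $\delta_i^k\to0$ as $k\to\infty$ for each $i$. Then the stopping indices $\hat n_k$ are finite, and $x_{\hat n_k}^k$ converges in norm to the solution $\tilde x\in B$ of theorem 4.2. If (A2) and (14) also hold, the limit is $x^\dagger$.*

**Proof.** The stopping indices are finite by lemma 3.3. We show by induction on $n$ that $J_p(x_n^k)\to J_p(x_n)$ in norm as $k\to\infty$. This is trivial for $n=0$. If it holds for $n$, then $x_n^k\to x_n\ne0$ by continuity of $J_q$, and $R_n^k\to R_n$. It remains to check that $h_n^k\to h_n$.

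- If $R_n=0$, then $h_n=0$. Each $\tau_n^k$ is either zero or given by (6), so $\tau_n^k\to0$. Thus $\|h_n^k\|\le\tau_n^k\|x_n^k\|^{p-1}\to0$.
- If $R_n\ne0$, then $n$ is active for exact data and for all large $k$. The claim follows from (6) and the continuity of $\omega^{-1}$, $F_{i_n}'$ and $J_r$.

By (7) and the monotonicity in lemma 3.3, we have $D_p(\tilde x,x_{\hat n_k}^k)\le D_p(\tilde x,x_n^k)$ for *every* $n$, whether before or after $\hat n_k$. Consequently,

$$\limsup_{k\to\infty}D_p(\tilde x,x_{\hat n_k}^k)\le D_p(\tilde x,x_n)\qquad\text{for all }n .$$

The right-hand side tends to zero as $n\to\infty$, by theorem 4.2. Since $\|x_{\hat n_k}^k\|\le q\|\bar x\|$, lemma 2.2(c) gives $x_{\hat n_k}^k\to\tilde x$. The last assertion follows from the second part of theorem 4.2. □

## 5. Conclusions

We have proved both convergence theorems of [8], including the identification of the limit, for the original step sizes and under the original hypotheses. One identity, (11), drives the argument. At a solution it gives monotonicity and summability, and at a suitable iterate it gives the Cauchy property.

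The remaining steps also become shorter than in [8]. The limit is identified by comparing two Bregman distances, without a dual characterization of $x^\dagger$. Semi-convergence needs no distinction between bounded and unbounded stopping indices.

The proof of theorem 4.2 uses the cyclic order only in (15). The theorem therefore remains true for any order in which every equation occurs in each block of $M$ consecutive steps, for some fixed $M$. It suffices to replace $m$ by $M$ in the definition of $\theta_n$ and in the estimates that follow it.
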